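\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A direct proof for perturbed preconditioned inverse iteration]{A direct proof of the sharp convergence rate of perturbed preconditioned inverse iteration for operator eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We give a short proof of the sharp convergence estimate of Knyazev and Neymeyr for
  preconditioned inverse iteration, in the perturbed operator form stated by Rohwedder,
  Schneider and Zeiser. As in their theorem, the operator is symmetric and strongly positive,
  the Rayleigh quotient lies in a spectral gap or at its lower end, and the errors of the
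  preconditioner and of the perturbation, relative to the residual, add up to less than one.
  We split the iterate into its spectral parts on the two sides of the Rayleigh quotient and
  show that one step contracts the ratio of their weighted norms. Apart from the spectral
  theorem, the argument consists of completing a square and applying the triangle and
  Cauchy--Schwarz inequalities. It needs no worst case vector and no reduction to two
  dimensions, and it is the same for matrices and for operators with essential spectrum.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Ground states of quantum systems and fundamental modes of elastic bodies are described by
elliptic eigenvalue problems. In weak form, one seeks $\lambda \in \mathbb R$ and
$u \in V \setminus \{0\}$ with
\begin{equation}
  \label{eq:weak}
  a(u,v) = \lambda (u,v) \quad \textnormal{for all } v \in V,
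\end{equation}
where $a$ is a bounded, symmetric and strongly positive bilinear form and $(\cdot,\cdot)$ is
the inner product of a larger Hilbert space. Let $A$ and $E$ be the operators of the two forms,
$\lambda(v)$ the Rayleigh quotient and $P$ a preconditioner for $A$. The basic preconditioned
solver for \eqref{eq:weak} is the preconditioned inverse iteration (PINVIT)
\begin{equation*}
  v' = v - P^{-1}(Av - \lambda(v) E v).
\end{equation*}

Convergence estimates for such methods go back to D'yakonov and Orekhov \cite{do80}. For
matrices, the sharp rate was found by Neymeyr \cite{neymeyr01} and brought into its present
short form by Knyazev and Neymeyr \cite{kn03}. These two authors later gave a shorter proof
\cite{kn09}, which locates the slowest convergence in a two-dimensional invariant subspace by
integrating a gradient flow. They also posed the existence of a textbook-level proof as an open
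problem. The simplest proof of which we are aware is due to Argentati, Knyazev, Neymeyr,
Ovtchinnikov and Zhou \cite{aknoz17}, again for matrices. There a worst case pair $(v,v')$ is
obtained by compactness and shown to satisfy the Karush--Kuhn--Tucker conditions. These lead to
a cubic polynomial, and the signs of its coefficients confine the pair to a plane. The estimate
is then computed in that plane.

Rohwedder, Schneider and Zeiser \cite{rsz11} extended the estimate to operators and allowed a
perturbation in each step, as adaptive methods require. For the core of the proof they refer to
\cite{kn09}. Their analysis has recently been used and refined for low-rank solvers
\cite{bkp26}. Yserentant \cite{yserentant16} gave a short direct analysis in Hilbert space, but
it is restricted to the lowest eigenvalue and does not give the sharp rate.

Our aim is a direct proof of the main convergence theorem of \cite{rsz11}, with the same rate,
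for every spectral gap and including perturbations. The iterate has one spectral part on each
side of its Rayleigh quotient. If we weight them by the distance to the Rayleigh quotient,
they have the same norm. We show that after one step the norm of the unwanted part is at most
$q$ times that of the wanted part, where $q$ is the sharp convergence factor. The estimate for
the Rayleigh quotient is a rearrangement of this inequality. No extremal problem has to be
solved, so the dimension of the space and the nature of the spectrum outside the gap play no
role.

Some ingredients come from earlier work. The passage to the inverted problem and the enclosure
of the new iterate in a ball are taken from \cite{neymeyr01,kn03,kn09}, and the absorption of
the perturbation into the radius of the ball from \cite{rsz11}. That the Rayleigh quotient
improves throughout this ball is shown in \cite[Theorem 2.2]{kn09} and
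\cite[Section 4]{aknoz17}. In two dimensions, the form of $q$ as a convex combination was
explained by a convexity argument in \cite[Appendix II]{aknoz17}. What we add is
Lemma \ref{lemma:contraction}, which makes convexity usable in the whole space and replaces
both the reduction to a plane and the computation in it.

The paper is arranged as follows. Section \ref{sec:operator} contains the notation and the
assumptions. In Section \ref{sec:ppinvit} we state the results, prove the estimate for a
normalized model problem, and transfer it to \eqref{eq:weak}. We end with an example showing
that the rate is sharp.

\section{Operator setting}
\label{sec:operator}

We use the setting of \cite{rsz11}. Let $(H,(\cdot,\cdot),|\cdot|)$ be a real Hilbert space and
$V$ a Banach space that is densely and continuously embedded in $H$. A bounded, symmetric and
strongly positive form $a$ on $V$ and the inner product of $H$ define operators
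$A: V \to V^*$ and $E: H \to H^* \subset V^*$ by
\begin{equation*}
  \langle Au, v\rangle = a(u,v), \qquad \langle Eu, v \rangle = (u,v).
\end{equation*}
With the inner product $a$, the space $V$ is a Hilbert space and $A$ is its Riesz isomorphism.
We write $\|v\|_A = a(v,v)^{1/2}$ and $\|f\|_{A^{-1}} = \|A^{-1}f\|_A$.

\begin{definition}
  A number $t \in \mathbb R$ belongs to the \emph{resolvent set} if for each $f \in H^*$ the
  equation $Az - tEz = f$ has a unique solution $z \in V$, depending continuously on $f$.
  All other real numbers form the \emph{spectrum}. For $v \in V \setminus \{0\}$ the
  \emph{Rayleigh quotient} and the \emph{relative residual} are
  \begin{equation*}
    \lambda(v) = \frac{\langle Av,v\rangle}{(v,v)}, \qquad
    \rho(v) = \frac{\|Av - \lambda(v)Ev\|_{A^{-1}}}{\|v\|_A}.
  \end{equation*}
\end{definition}

Throughout, $0 < \lambda_k < \lambda_{k+1}$ are two numbers such that
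\begin{equation}
  \label{eq:gap}
  \textnormal{the open interval } (\lambda_k,\lambda_{k+1})
  \textnormal{ contains no point of the spectrum.}
\end{equation}
This holds for consecutive distinct eigenvalues in the discrete lower part of the spectrum,
which is the case considered in \cite{rsz11}. It also holds if $\lambda_k$ is the last of these
eigenvalues and $\lambda_{k+1}$ is a larger lower bound for the remaining spectrum.

A \emph{preconditioner} is an isomorphism $P: V \to V^*$ with
\begin{equation}
  \label{eq:precond}
  \|\mathrm{Id} - P^{-1}A\|_A \le \gamma_P < 1.
\end{equation}
As in \cite{aknoz17}, it need not be symmetric.

\section{Convergence of the perturbed iteration for operators}
\label{sec:ppinvit}

In this section we first state the iteration and its convergence properties. The proofs follow
in Sections \ref{sec:model} and \ref{sec:transfer}.

\begin{definition}
  \label{def:ppinvit}
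  Given $v \in V \setminus \{0\}$ and a perturbation $\xi \in V$, one step of the
  \emph{perturbed preconditioned inverse iteration (PPINVIT)} computes
  \begin{equation*}
    \tilde v' = v - P^{-1}(Av - \lambda(v)Ev) + \xi, \qquad v' = \tilde v' / |\tilde v'|.
  \end{equation*}
\end{definition}

The main result is the following form of \cite[Theorem 3]{rsz11}.

\begin{theorem}
  \label{thm:main}
  Assume \eqref{eq:gap} and \eqref{eq:precond}. Let $v \in V \setminus \{0\}$ have a Rayleigh
  quotient $\lambda = \lambda(v)$ with $\lambda_k \le \lambda < \lambda_{k+1}$, and let
  \begin{equation*}
    \|\xi\|_A \le \gamma_\xi \, \rho(v) \|v\|_A, \quad \textnormal{where} \quad
    \gamma_\xi \ge 0, \quad \gamma = \gamma_P + \gamma_\xi < 1.
  \end{equation*}
  Then $\tilde v' \neq 0$, and $\lambda' = \lambda(v')$ satisfies $\lambda' \le \lambda$ and
  \begin{equation}
    \label{eq:main}
    \frac{\lambda' - \lambda_k}{\lambda_{k+1} - \lambda'} \le
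    q^2 \, \frac{\lambda - \lambda_k}{\lambda_{k+1} - \lambda}, \qquad
    q = 1 - (1-\gamma)\Big(1 - \frac{\lambda_k}{\lambda_{k+1}}\Big).
  \end{equation}
  In particular, either $\lambda' < \lambda_k$, or $\lambda_k \le \lambda' < \lambda_{k+1}$ and
  the left hand side of \eqref{eq:main} is a nonnegative error measure reduced by the
  factor $q^2$.
\end{theorem}

In \cite[Theorem 4]{rsz11} this is complemented by bounds for the angle to the lowest
eigenspace. They rest on standard arguments and take only a few lines in our notation, so we
include them. The lower bound is stated there with an additional factor $1/3$.

\begin{theorem}
  \label{thm:angle}
  Let $\lambda_1$ be the minimum of the spectrum, with eigenspace $\mathcal E_1$, and assume
  \eqref{eq:gap} for $k=1$. Let $v \in V \setminus \{0\}$ satisfy
  $\lambda_1 \le \lambda = \lambda(v) < \lambda_2$, and let $\phi$ be the angle between $v$ and
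  $\mathcal E_1$ in the inner product $a$. Then
  \begin{equation*}
    \sin \phi \le \sqrt{\frac{\lambda_2}{\lambda_1} \cdot
      \frac{\lambda - \lambda_1}{\lambda_2 - \lambda}}
    \qquad \textnormal{and} \qquad
    \frac{\lambda_1}{\lambda} \rho(v) \le \sin \phi \le
    \frac{\lambda_2}{\lambda_2 - \lambda} \rho(v).
  \end{equation*}
\end{theorem}

\subsection{Analysis of a model case}
\label{sec:model}

Let $X$ be a real Hilbert space and $B: X \to X$ a bounded self-adjoint operator whose spectrum
is contained in
\begin{equation*}
  [0,\mu_-] \cup [\mu_+,\infty), \quad \textnormal{where} \quad 0 \le \mu_- < 1 \le \mu_+.
\end{equation*}
Put $\mu(z) = (Bz,z)_X/(z,z)_X$. The problem will be scaled so that the current iterate has
Rayleigh quotient $1$.

By the spectral theorem, $X$ is the orthogonal sum of the invariant subspaces $X_-$ and $X_+$
that belong to the two intervals. We write $z = z_- + z_+$ accordingly. Let
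$D = |B - \mathrm{Id}|$, so that $D = B - \mathrm{Id}$ on $X_+$ and $D = \mathrm{Id} - B$ on
$X_-$, and set
\begin{equation*}
  (u,z)_D = (Du,z)_X, \qquad \|z\|_D = (z,z)_D^{1/2}.
\end{equation*}
This form is positive semidefinite, which suffices for the triangle and Cauchy--Schwarz
inequalities. By definition,
\begin{equation}
  \label{eq:split}
  (\mu(z) - 1)\|z\|_X^2 = \|z_+\|_D^2 - \|z_-\|_D^2 \qquad (z \neq 0).
\end{equation}
Since $B \ge \mu_+$ on $X_+$, $0 \le B \le \mu_-$ on $X_-$, and $B$ commutes with $D$, we have
\begin{gather}
  \label{eq:weights}
  (\mu_+ - 1)\|z_+\|_X^2 \le \|z_+\|_D^2, \qquad
  (1-\mu_-)\|z_-\|_X^2 \le \|z_-\|_D^2 \le \|z_-\|_X^2, \\
  \label{eq:B}
  (Bz_+,z_+)_D \ge \mu_+ \|z_+\|_D^2, \qquad \|Bz_-\|_D \le \mu_- \|z_-\|_D.
\end{gather}

If $\mu(x) = 1$, then $\|x_-\|_D = \|x_+\|_D$ by \eqref{eq:split}. The next lemma shows how one
step changes this balance.

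\begin{lemma}
  \label{lemma:contraction}
  Let $x \in X$ satisfy $\mu(x) = 1$ and $r = Bx - x \neq 0$. Let $0 \le \gamma < 1$ and
  $\|y - Bx\|_X \le \gamma \|r\|_X$. Then $\|y_+\|_D > 0$ and
  \begin{equation*}
    \|y_-\|_D \le \sigma \|y_+\|_D, \quad \textnormal{where} \quad
    \sigma = \gamma + (1-\gamma)\frac{\mu_-}{\mu_+} < 1.
  \end{equation*}
\end{lemma}

\begin{proof}
  We have $r_+ = Dx_+$ and $r_- = -Dx_-$. As $r \neq 0$, the common value of $\|x_+\|_D$ and
  $\|x_-\|_D$ is not zero, and we scale $x$ and $y$ so that it equals $1$. Choose $e$ with
  $y = Bx + \gamma e$ and $\|e\|_X \le \|r\|_X$. Then
  \begin{equation*}
    y = (1-\gamma) Bx + \gamma w, \quad \textnormal{where} \quad w = Bx + e = x + (r+e).
  \end{equation*}
  We abbreviate
  \begin{equation*}
    m = (Bx_+,x_+)_D = 1 + \|r_+\|_X^2, \qquad
    d = \tfrac12 \big(\|r_+\|_X^2 + \|e_+\|_X^2\big),
  \end{equation*}
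  and note that $m \ge \mu_+$ by \eqref{eq:B}.

  First we bound $w_-$. Expanding the square, and using $Dx_- = -r_-$, the last inequality of
  \eqref{eq:weights} and $\|e\|_X \le \|r\|_X$, we find
  \begin{align*}
    \|w_-\|_D^2 &\le 1 - 2(r_-, r_- + e_-)_X + \|r_- + e_-\|_X^2 \\
    &= 1 + \|e_-\|_X^2 - \|r_-\|_X^2 \;\le\; 1 + \|r_+\|_X^2 - \|e_+\|_X^2 .
  \end{align*}
  Hence $\|w_-\|_D \le \frac12(1 + \|w_-\|_D^2) \le m - d$, and in particular $d \le m$.

  Now the triangle inequality, \eqref{eq:B} and $m \ge \mu_+$ give
  \begin{equation*}
    \|y_-\|_D \le (1-\gamma)\mu_- + \gamma (m-d) \le \sigma m - \gamma d
    \le \sigma (m - \gamma d),
  \end{equation*}
  while the Cauchy--Schwarz inequality gives
  \begin{equation*}
    \|y_+\|_D \ge (y_+,x_+)_D = m + \gamma (e_+,r_+)_X \ge m - \gamma d > 0. \qedhere
  \end{equation*}
\end{proof}

It remains to express this in terms of Rayleigh quotients.

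\begin{theorem}
  \label{thm:model}
  Under the assumptions of Lemma \ref{lemma:contraction}, $y \neq 0$, and $\mu' = \mu(y)$
  satisfies $\mu' > 1$ and
  \begin{equation*}
    \frac{\mu_+ - \mu'}{\mu' - \mu_-} \le \sigma^2 \, \frac{\mu_+ - 1}{1 - \mu_-}.
  \end{equation*}
\end{theorem}

\begin{proof}
  The lemma and \eqref{eq:split} show that $y \neq 0$ and $\mu' > 1$. If $\mu' \ge \mu_+$, there
  is nothing more to prove. Otherwise $\mu_+ > 1$, and \eqref{eq:split} and \eqref{eq:weights}
  yield
  \begin{equation*}
    \|y_+\|_D^2 - \|y_-\|_D^2 = (\mu'-1)\|y\|_X^2 \le
    \frac{\mu'-1}{\mu_+ - 1}\|y_+\|_D^2 + \frac{\mu'-1}{1-\mu_-}\|y_-\|_D^2.
  \end{equation*}
  Collecting terms, we obtain
  \begin{equation*}
    \frac{\mu_+ - \mu'}{\mu_+ - 1}\|y_+\|_D^2 \le \frac{\mu' - \mu_-}{1-\mu_-}\|y_-\|_D^2.
  \end{equation*}
  Now insert $\|y_-\|_D \le \sigma\|y_+\|_D$ and divide by $\|y_+\|_D^2$.
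\end{proof}

\subsection{Transfer to the operator problem}
\label{sec:transfer}

This part is a change of notation. Given $v$ with
$\lambda_k \le \lambda = \lambda(v) < \lambda_{k+1}$, let $X$ be the space $V$ with the inner
product $a$, and put
\begin{equation*}
  B = \lambda A^{-1}E, \qquad x = v, \qquad
  \mu_+ = \lambda/\lambda_k, \qquad \mu_- = \lambda/\lambda_{k+1}.
\end{equation*}
From $(Bu,z)_X = \lambda (u,z)$ we see that $B$ is bounded, self-adjoint and nonnegative, and
that $\mu(z) = \lambda/\lambda(z)$. In particular $\mu(x) = 1$.

Let $t > 0$ be in the resolvent set. Then $\mathrm{Id} - tA^{-1}E$ is injective on $V$. It is
also surjective, since it maps $g+z$ to $g$ when $z$ solves $Az - tEz = tEg$. So $\lambda/t$ is
not in the spectrum of $B$. By \eqref{eq:gap}, the operator $B$ therefore has no spectrum in
$(\mu_-,\mu_+)$, as required in Section \ref{sec:model}. Finally,
\begin{equation*}
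  r = Bv - v = -A^{-1}(Av - \lambda Ev), \qquad \|r\|_X = \rho(v)\|v\|_A.
\end{equation*}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  If $r = 0$, then $\xi = 0$ and $\tilde v' = v$. Moreover $\lambda$ is an eigenvalue, so
  $\lambda' = \lambda = \lambda_k$ and both sides of \eqref{eq:main} vanish.

  Let $r \neq 0$. The vector
  \begin{equation*}
    y = \tilde v' = v + P^{-1}Ar + \xi = Bv - (\mathrm{Id} - P^{-1}A) r + \xi
  \end{equation*}
  satisfies $\|y - Bv\|_X \le (\gamma_P + \gamma_\xi)\|r\|_X$. Thus Theorem \ref{thm:model}
  applies, with $\sigma = q$ and $\mu' = \lambda/\lambda'$. It gives $\tilde v' \neq 0$ and
  $\lambda' < \lambda$. Its estimate is \eqref{eq:main}, because
  \begin{equation*}
    \frac{\mu_+ - \lambda/t}{\lambda/t - \mu_-} =
    \frac{\lambda_{k+1}}{\lambda_k} \cdot \frac{t - \lambda_k}{\lambda_{k+1} - t}
    \quad \textnormal{for } t = \lambda' \textnormal{ and } t = \lambda. \qedhere
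  \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:angle}]
  Take $k=1$ above. The interval $(0,\lambda_1)$ lies in the resolvent set, so $B$ has no
  spectrum above $\mu_+$. Hence $B = \mu_+$ on $X_+$ and $X_+ = \mathcal E_1$. Let
  $\|v\|_X = 1$, so that $\sin\phi = \|v_-\|_X$ and $\rho(v) = \|r\|_X$. By \eqref{eq:weights}
  and \eqref{eq:split},
  \begin{equation*}
    (1-\mu_-)\sin^2\phi \le \|v_-\|_D^2 = \|v_+\|_D^2 \le \mu_+ - 1.
  \end{equation*}
  Since $r$ is orthogonal to $v$, we also have
  \begin{equation*}
    (1-\mu_-)\sin\phi \le \|r_-\|_X \le \|r\|_X \le \|Bv - \mu_+ v\|_X
    = \|(B-\mu_+)v_-\|_X \le \mu_+ \sin\phi.
  \end{equation*}
  Inserting the values of $\mu_\pm$ gives the three bounds.
\end{proof}

\subsection{Sharpness of the rate}

It is known from \cite{kn03,kn09} that $q$ cannot be lowered when $\lambda_k$ and
$\lambda_{k+1}$ are eigenvalues. For completeness we check this in the perturbed setting. Let
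$u_k$ and $u_{k+1}$ be corresponding eigenvectors of unit norm in $H$. For
$v = u_k + s u_{k+1}$ with $s > 0$ one has $(\lambda - \lambda_k)/(\lambda_{k+1} - \lambda) = s^2$.
Choose $P = (1-\gamma_P)^{-1}A$ and $\xi = -\gamma_\xi r$. Then
$\tilde v' = \gamma v + (1-\gamma)Bv$ is a multiple of $u_k + s' u_{k+1}$, where
\begin{equation*}
  \frac{s'}{s} = \frac{\gamma + (1-\gamma)\lambda/\lambda_{k+1}}
                      {\gamma + (1-\gamma)\lambda/\lambda_k}.
\end{equation*}
As $s \to 0$, we have $\lambda \to \lambda_k$, and this ratio tends to $q$.

\begin{thebibliography}{9}

\bibitem{aknoz17}
M.~E. Argentati, A.~V. Knyazev, K.~Neymeyr, E.~E. Ovtchinnikov and M.~Zhou,
\emph{Convergence theory for preconditioned eigenvalue solvers in a nutshell},
Found. Comput. Math. \textbf{17} (2017), 713--727; arXiv:1412.5005.

\bibitem{bkp26}
M.~Bachmayr, S.~Kr\"amer and M.~Pfeffer,
\emph{Low-rank eigenvalue solvers for block-sparse matrix product states},
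arXiv:2604.16118 (2026).

\bibitem{do80}
E.~G. D'yakonov and M.~Yu. Orekhov,
\emph{Minimization of the computational labor in determining the first eigenvalues of
differential operators}, Math. Notes \textbf{27} (1980), 382--391.

\bibitem{kn03}
A.~V. Knyazev and K.~Neymeyr,
\emph{A geometric theory for preconditioned inverse iteration. III: A short and sharp
convergence estimate for generalized eigenvalue problems},
Linear Algebra Appl. \textbf{358} (2003), 95--114.

\bibitem{kn09}
A.~V. Knyazev and K.~Neymeyr,
\emph{Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers},
SIAM J. Matrix Anal. Appl. \textbf{31} (2009), 621--628; arXiv:0801.3099.

\bibitem{neymeyr01}
K.~Neymeyr,
\emph{A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh
quotient; II: Convergence estimates},
Linear Algebra Appl. \textbf{322} (2001), 61--85 and 87--104.

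\bibitem{rsz11}
T.~Rohwedder, R.~Schneider and A.~Zeiser,
\emph{Perturbed preconditioned inverse iteration for operator eigenvalue problems with
applications to adaptive wavelet discretization},
Adv. Comput. Math. \textbf{34} (2011), 43--66. Theorem numbers refer to arXiv:0708.0517,
version dated July 31, 2009.

\bibitem{yserentant16}
H.~Yserentant,
\emph{A note on approximate inverse iteration}, arXiv:1611.04141 (2016).

\end{thebibliography}

\end{document}
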